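# Water-Filling under Linear Power Constraints: A Geometric Classification of the Problems with Closed-Form Solutions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Water-filling has exact finite solutions under sum, peak and disjoint group power constraints. This paper determines which linear power constraints admit a closed-form solution. The feasible set is any fixed polytope, the weights are any fixed positive numbers, and the input is the vector of channel gains. A closed form may use arithmetic, radicals, exponentials, logarithms and case distinctions. On each face that can carry the optimum, the optimality conditions split into independent blocks of coupled multipliers. We prove that the Galois group of every block with three or more multipliers contains the alternating group on all of its solutions. Neither the constraints nor the weights are assumed generic, so the result covers the unweighted sum rate and the analytic center of linear programming. It follows that a closed form exists if and only if every block is of one of three kinds: it has one multiplier; it has two multipliers and is governed by a composition of power maps, Zolotarev fractions and maps of degree at most four; or it is one of three explicit small configurations. Three overlapping groups on six channels can already exclude a closed form, for all positive weights and budgets.**

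***Index Terms*—Water-filling, radio resource allocation, cognitive radio, closed-form solution, Galois group, analytic center.**

## I. INTRODUCTION

Water-filling is the basic rule for dividing power among parallel channels. Under a sum power constraint, each channel is a step in a tank, and its power is the water standing above that step. Once the submerged steps are known, the optimum is given by a formula.

Much work in radio resource allocation (RRA) has aimed to keep this exactness under further constraints [1]–[3]. He, Zhao, Zhou and Niu [1] obtain the exact optimum by finite computation under peak constraints, and under lower and upper bounds on disjoint groups of channels. In their Remark 3.3 they point out the obstacle for the conventional approach: the optimality conditions form a nonlinear system in several dual variables. Exact methods extend to all submodular constraints [4], and convex programs with rational optima are studied in [5]. However, many constraints lie outside these families. Groups may overlap, and a cognitive radio must respect a weighted interference limit at each primary user [6]. The natural question is how far exact water-filling can be extended.

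This paper answers the question for every polytope of feasible powers and every vector of positive weights. First, the optimality conditions are split into blocks, and their solutions are identified with cells of a hyperplane arrangement. Second, we move the right-hand side of a block around closed loops and follow its solutions. For every block with at least three multipliers, all even permutations of the solutions arise in this way (Theorem 3.6). Together with an analysis of two multipliers, this gives a necessary and sufficient condition for a closed form (Theorem 2.3).

The closest earlier work counts the solutions. Their reality and their correspondence with cells go back to Varchenko [7]. The variety that carries them was described by Proudfoot and Speyer [8] and applied to analytic centers in [9], [10]. In particular, Sanyal, Sturmfels and Vinzant [10] study the number of solutions and the locus where they collide. A count does not decide whether a formula exists: Example 4 below has arbitrarily many solutions and is solved by radicals.

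Galois theory has been used to exclude general formulas by exhibiting one unsolvable instance, in geometric optimization [11] and in communications [12]. Galois actions on related equations for graphs are studied in [13], [14], and the standard method for families with generic data is due to Harris [15]. Unsolvability of a generic family says nothing about a prescribed constraint matrix with prescribed weights, because fixing parameters can shrink the group. To our knowledge, Theorem 3.6 is the first result that controls this for every real matrix and all positive weights. The case of two multipliers adapts an argument of Ritt [16].

Section II states the problem and the classification. Section III determines the groups of the blocks and proves the classification. Section IV gives examples and a complexity analysis, and Section V concludes the paper. Table I lists the notation.

## II. WATER-FILLING WITH LINEAR POWER CONSTRAINTS

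### A. Problem Statement and Conventional Approach

Fix a nonempty polytope $Q\subset\mathbb R^K_{\ge0}$ and weights $w_k>0$. Given the channel gains $a_k>0$, the problem is

$$\max_{s\in Q}\ \sum_{k=1}^K w_k\log(1+a_ks_k).\tag{1}$$

Its optimum is unique. Let $v_k=1/a_k$ be the volume under the $k$th step, and let $y_k=v_k+s_k$. The water level of channel $k$ is $y_k/w_k$.

A *formula* is a finite sequence of the operations $+,-,\times,/,\exp,\log$, applied to the gains and to complex constants. Any branch of the logarithm is allowed, so radicals and trigonometric functions are included. Problem (1) has a *closed form* if there is a countable list of formulas such that, for every gain vector, one of them outputs the optimum. The list may depend on $Q$ and $w$. Every program that uses these operations and branching, and always halts with the optimum, yields such a list.

Call a face of $Q$ *efficient* if it is the set of maximizers of $p^Ts$ for some $p>0$. Write its affine hull as $\{s:As=b^0\}$, where $A$ has full row rank $r$. The columns $A_k$ are nonzero, since $p$ lies in the row space. Put $\ell_k(\lambda)=\lambda^TA_k$. The *level equations* of $A$ are

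$$\sum_k\frac{w_kA_k}{\ell_k(\lambda)}=b.\tag{2}$$

We identify a solution $\lambda$ with the vector $y$ given by $y_k=w_k/\ell_k(\lambda)$. Then (2) reads $Ay=b$.

**Proposition 2.1.** The optimum of (1) lies in the relative interior of an efficient face, and $y=v+s$ solves the level equations of that face with $b=b^0+Av$. Conversely, every efficient face occurs in this way for a nonempty open set of vectors $v>0$, on which the optimum is analytic.

*Proof of Proposition 2.1.* The gradient $(w_k/y_k)$ is positive and exposes a face that contains the optimum. Every subface of that face is exposed by a small perturbation of the gradient, so it is efficient. On the smallest face containing the optimum, stationarity gives $w_k/y_k=\ell_k(\lambda)$.

Conversely, the normal cone of an efficient face spans the row space of $A$ and contains a positive vector. Hence $A^T\lambda$ is a positive normal vector for all $\lambda$ in some open cone. Take $s$ in the relative interior of the face and set $v_k=w_k/\ell_k(\lambda)-s_k$. For small $\lambda$ in this cone, $v>0$ and $s$ is optimal.

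A vector in the kernel of the derivative of $(s,\lambda)\mapsto v$ satisfies $\delta s+HA^T\delta\lambda=0$ and $A\,\delta s=0$, where $H$ is a positive diagonal matrix. Then $AHA^T\delta\lambda=0$, so the vector is zero. The inverse function theorem completes the proof. ∎

A matrix is *connected* if its columns cannot be divided into two nonempty sets whose spans meet only in $0$. After row operations and a reordering of columns, $A$ is block diagonal with connected blocks. These are the *blocks* of the face. Equations (2) split accordingly, and the rank of a block is its number of multipliers.

Rescaling a column does not change (2). We may therefore merge proportional columns and add their weights. The resulting matrix is called *reduced*.

### B. Geometric View of the Level Equations

In this subsection, $A$ is any real matrix of full row rank $r$ with no zero column.

A *flat* is a set $F$ of column indices such that the span $\langle F\rangle$ of these columns contains no other column. The *contraction* $A/F$ consists of the other columns, taken modulo $\langle F\rangle$, with their original weights. A contraction of rank zero has one, empty, solution. A *circuit* is a minimal dependent set of columns. A *chamber* is a connected component of the set of real $\lambda$ at which no $\ell_k$ vanishes. A solution of (2) is *nondegenerate* if the Jacobian is invertible there.

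The Möbius invariant of $A$ is

$$N(A)=\Big|\sum_{S:\ \operatorname{rank}S=r}(-1)^{|S|}\Big|,\tag{3}$$

where $S$ ranges over sets of columns. We use the following standard facts [10], [17].

- $N(A)\ge1$, and merging proportional columns does not change it. A circuit with $m$ columns has $N=m-1$, as does a reduced matrix of rank two with $m$ columns.
- Let $A$ be reduced. If deleting column $e$ lowers the rank, then $N(A)=N(A\setminus e)$. Otherwise $N(A)=N(A\setminus e)+N(A/e)$.
- If a real $b$ lies in the span of no proper flat, then exactly $N(A)$ chambers have $b^T\lambda>0$ on their closure minus the origin.

Let $X$ be the closure of the set of vectors $(w_k/\ell_k(\lambda))_k$ with $\lambda$ complex. The next proposition is essentially known [7]–[10]. We prove it for arbitrary positive weights.

**Proposition 2.2.**

(a) $X$ consists of the vectors whose support is a flat $F$ and which have the form $y_k=w_k/\ell_k(\lambda)$ on $F$. There is a constant $C$ with $\|y\|\le C\|Ay\|$ on $X$.

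(b) For real $b$, all solutions of (2) are real and nondegenerate. A chamber contains a solution if and only if $b^T\lambda>0$ on its closure minus the origin, and it then contains exactly one.

(c) There is a nonzero homogeneous polynomial $D$ with the following property. Over $\Omega=\{b\in\mathbb C^r:D(b)\ne0\}$, the map $y\mapsto Ay$ on $X$ is a connected covering with $N(A)$ sheets, all of whose points have full support and are nondegenerate.

(d) On $X$, each $y_k$ is a root of a monic polynomial of degree $N(A)$ whose coefficients are polynomials in $Ay$.

*Proof of Proposition 2.2.* (a) Along a sequence converging to $y$, the form $\ell_k$ tends to $w_k/y_k$ on the support $F$, and to infinity elsewhere. Linear combinations of convergent forms stay bounded, so $F$ is a flat. The limits on $F$ are attained at some $\lambda$, because the image of a linear map is closed. Conversely, such a vector is the limit along $\lambda+t\xi$ as $t\to\infty$, where $\ell_k(\xi)=0$ exactly for $k\in F$.

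If $y\neq0$, then $\lambda^TAy=\sum_{k\in F}w_k>0$, so $Ay\ne0$. The bound follows because $X$ is a closed cone.

(b) Let $\xi=\operatorname{Im}\lambda$. Then

$$0=\operatorname{Im}(\xi^Tb)=-\sum_k w_k\ell_k(\xi)^2/|\ell_k(\lambda)|^2,$$

so $\xi=0$. The real solutions are the critical points of $\sum_kw_k\log|\ell_k(\lambda)|-b^T\lambda$, whose Hessian is negative definite. Under the stated condition, this function attains its maximum in the chamber. Conversely, a solution gives $b=\sum_k y_kA_k$, where the $y_k$ have the signs of the chamber. This implies the condition.

(c) Choose $D$ to vanish on the spans of the proper flats and on the critical values of the left side of (2). By the algebraic form of Sard's theorem, these values lie in a proper algebraic cone. Over $\Omega$ the map is locally invertible, and it is proper by (a), so it is a finite covering. In the coordinates $\lambda$, its total space is the complement of a hypersurface in $\mathbb C^r$, which is connected. Applying (b) at a real point of $\Omega$ counts the sheets.

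(d) Take the product of $T-y_k$ over the solutions at $b\in\Omega$. Its coefficients are holomorphic on $\Omega$, and by (a) they have polynomial growth. By the theorems of Riemann and Liouville they are polynomials. The resulting identity extends to $X$ by continuity. ∎

Moving $b$ around a loop in $\Omega$ permutes the solutions. These permutations form a transitive group $G(A)$, which depends also on $w$. It equals the Galois group of (2) over $\mathbb C(b)$ [15]. A loop can be perturbed to avoid any further hypersurface without changing its effect. We therefore assume that $D$ is divisible by the corresponding polynomials of all contractions. Each loop then also acts on the solutions of every $A/F$.

### C. The Classification

A reduced block of rank two can be normalized to have columns $(1,g_k)^T$ with distinct $g_k$. Take $\lambda$ proportional to $(x,-1)$ and let $W=\sum_kw_k$. Then (2) is equivalent to $\lambda^Tb=W$ together with

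$$R(x)=\frac{b_2}{b_1},\qquad R(x)=x-W\Big(\sum_k\frac{w_k}{x-g_k}\Big)^{-1}.\tag{4}$$

We call $R$ the *level map*. By Proposition 2.2(b), it is *real-fibered*: it is a real rational function, and only points of $\mathbb R\cup\{\infty\}$ have images in $\mathbb R\cup\{\infty\}$.

A real-fibered map is a *power map* if it has exactly one critical value in the upper half-plane. It is a *Zolotarev fraction* if it has exactly two there and all its critical points are simple. Up to fractional linear changes of variables, these are the maps $z^m$ and the rational functions used in elliptic filters; see [18].

**Theorem 2.3.** For every nonempty polytope $Q\subset\mathbb R^K_{\ge0}$ and all positive weights, the following are equivalent.

(a) Problem (1) has a closed form.

(b) A finite algorithm using arithmetic, comparisons and complex radicals computes the optimum for every gain vector.

(c) Every block of every efficient face is of one of these kinds:

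1. It has rank one.
2. It has rank two, and its level map is a composition of power maps, Zolotarev fractions and real-fibered maps of degree at most four.
3. After reduction, and up to row operations and the scaling and order of columns, it is one of

$$\begin{bmatrix}1&0&0&1\\0&1&0&1\\0&0&1&1\end{bmatrix},\quad
\begin{bmatrix}1&0&0&1&1\\0&1&0&1&0\\0&0&1&0&1\end{bmatrix},\quad
\begin{bmatrix}1&0&0&0&1\\0&1&0&0&1\\0&0&1&0&1\\0&0&0&1&1\end{bmatrix}.\tag{5}$$

The proof is given in Section III-D, after the groups of the blocks have been analyzed.

## III. ANALYZING COUPLED WATER LEVELS USING THE GEOMETRIC APPROACH

### A. Blocks with Two Multipliers

**Proposition 3.1.** A block of rank two has a solvable group if and only if it satisfies condition 2 of Theorem 2.3.

*Proof of Proposition 3.1.* The group of the block is the monodromy group of $R$. Suppose that $R=R_1\circ R_2$ over $\mathbb C$. Choose two fibers of $R_2$ on which $R$ is real. They consist of real points. A fractional linear change makes them the zeros and the poles of $R_2$, and a rescaling then makes $R_2$ real. Now $R_1$ is real too, and both factors are real-fibered. The group of a composition is solvable exactly when the groups of its factors are. So it suffices to treat one real-fibered map, of degree $m$.

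Such a map has no real critical point, since nearby real values would have nonreal preimages. It therefore covers the real circle $m$ times, and its group contains an $m$-cycle. With a real base point, a loop and its mirror image give the same permutation. Hence the group is generated by one loop around each critical value in the upper half-plane. Define the index of a permutation as $m$ minus its number of cycles. By the Riemann–Hurwitz formula and symmetry, the indices of these generators sum to $m-1$.

A power map thus has a cyclic group. A Zolotarev fraction has a group generated by two involutions, which is dihedral. These groups are solvable, as are all groups of degree at most four.

Conversely, let the map be indecomposable with a solvable group. The group is primitive. By a theorem of Galois, $m=p^j$ with $p$ prime, and the group consists of affine maps of $\mathbb F_p^j$. The $m$-cycle is then a unipotent matrix of size $j+1$ and order $p^j$. This forces $p^{j-1}\le j$, so $m$ is prime or $m=4$.

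For a prime $m\ge5$, a nontrivial translation has index $m-1$. Any other affine map of order $h\geq2$ has index $(m-1)(1-1/h)$. The indices sum to $m-1$ only for one translation or for two involutions. These are the two stated cases. ∎

### B. Clusters of Solutions

Fix $b^0\in\mathbb C^r$. By Proposition 2.2(d), finitely many points $y^0\in X$ satisfy $Ay^0=b^0$. By properness, for $b\in\Omega$ in a small ball around $b^0$, every solution is close to one of them. The solutions close to $y^0$ form its *cluster*. The ball meets $\Omega$ in a connected set, so the size of a cluster does not depend on $b$.

The next proposition says that a cluster behaves like a contraction. It is an analytic counterpart of the description of tangent cones in [10].

**Proposition 3.2.** Let $y^0\in X$ have support $F$, and let $b^0=Ay^0$. Suppose that $y^0$ is a nondegenerate solution of the level equations of the columns in $F$, taken in their span. This always holds when $b^0$ is real.

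For $c$ outside a hypersurface and small $\epsilon>0$, the cluster of $y^0$ at $b^0+\epsilon c$ is in bijection with the solutions of $A/F$ at $c$ modulo $\langle F\rangle$. If $c$ runs through a loop that avoids this hypersurface, then for small $\epsilon$ the loop $b^0+\epsilon c$ lies in $\Omega$, and the two sets are permuted in the same way.

*Proof of Proposition 3.2.* The claim about real $b^0$ is Proposition 2.2(b). Exclude the zeros of $D(c)$ and of the lowest nonzero coefficient of $D(b^0+\epsilon c)$ as a polynomial in $\epsilon$. Then $b^0+\epsilon c\in\Omega$ for small $\epsilon$, uniformly along a loop.

Choose coordinates $A_k=(A_k',A_k'')$ in which $\langle F\rangle$ is the space of the primed coordinates. Substitute $\lambda=(\lambda',\lambda''/\epsilon)$, and put

$$z_k=\frac{w_k}{\lambda''^TA_k''+\epsilon\lambda'^TA_k'}\qquad(k\notin F).$$

Equations (2) become

$$\sum_{k\in F}\frac{w_kA_k'}{\lambda'^TA_k'}+\epsilon\sum_{k\notin F}z_kA_k'=(b^0)'+\epsilon c',\qquad
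\sum_{k\notin F}z_kA_k''=c''.\tag{6}$$

At $\epsilon=0$ they separate into the level equations of $F$ and those of $A/F$. The implicit function theorem gives one member of the cluster for each solution of $A/F$. These members are distinct and vary continuously along the loop.

It remains to show that there are no others. Take solutions that tend to $y^0$ as $\epsilon\to0$. Then $\lambda'$ converges, and $\ell_k(\lambda)\to\infty$ for $k\notin F$. Hence

$$\tilde z_k:=w_k/(\lambda''^TA_k'')=z_k(1+o(1)).$$

Proposition 2.2(a) for $A/F$ gives $\|\tilde z\|\le C\|c''\|+o(\|\tilde z\|)$, so $\tilde z$ is bounded. Its limit points lie over $c''$, and by Proposition 2.2(c) they are solutions of $A/F$. Uniqueness in the implicit function theorem finishes the proof. ∎

Now let $A$ be reduced, and let $u_e$ be the $e$th unit vector. It is the only point of $X$ over $A_e$ with support $\{e\}$. Denote its cluster by $S_e$, so that $|S_e|=N(A/e)$.

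An equivalence relation on the solutions that is preserved by $G(A)$ can be transported to every point of $\Omega$. The following proposition turns information about two clusters into information about all solutions.

**Proposition 3.3.** Let $A$ be reduced, and let $\{e,f\}$ be a flat with two elements. Suppose that an equivalence relation is preserved by $G(A)$, and that each of $S_e$ and $S_f$ lies within a class. Then there is only one class.

*Proof of Proposition 3.3.* Call a point of $X$ *good* if its cluster lies within a class. By scaling, all nonzero multiples of $u_e$ and $u_f$ are good.

The set $T=\{\sigma u_e+\tau u_f:\sigma\tau\ne0\}\subset X$ is connected, where $\sigma,\tau$ are complex. Its points are nondegenerate solutions for the two independent columns $A_e,A_f$. By Proposition 3.2, all their clusters have size $N(A/\{e,f\})$.

If $y^1$ is close to $y^0$, the cluster of $y^1$ is contained in that of $y^0$. When both lie in $T$, the clusters have equal size and so coincide. Goodness is therefore locally constant on $T$. It holds near $u_e$, so it holds throughout $T$. Thus every point of the compact set

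$$\Sigma=\{\sigma u_e+\tau u_f:|\sigma|^2+|\tau|^2=1\}$$

is good and has a nonempty cluster.

Compactness has two consequences. First, there is $\delta>0$ such that two solutions at the same $b\in\Omega$ are equivalent whenever both lie within $2\delta$ of one point of $\Sigma$. Second, let $\tilde A_e,\tilde A_f$ be sufficiently close to $A_e,A_f$. Whenever $|\sigma|^2+|\tau|^2=1$ and $b=\sigma\tilde A_e+\tau\tilde A_f$ lies in $\Omega$, some solution at $b$ is within $\delta$ of $\sigma u_e+\tau u_f$. In each case, a sequence of counterexamples would accumulate at a point of $\Sigma$ and contradict the previous paragraph.

The class of this nearby solution is well defined and varies continuously with $(\sigma,\tau)$. So every loop of such vectors $b$ preserves it.

The covering is invariant under scaling and descends to projective space. Zariski's theorem [19] states that, for a general line $L$, the loops in $L\setminus\{D=0\}$ generate the fundamental group of $\mathbb P^{r-1}\setminus\{D=0\}$. Choose $\tilde A_e,\tilde A_f$ to span such a line. Its loops lift to loops on the sphere $|\sigma|^2+|\tau|^2=1$. Hence all of $G(A)$ preserves our class. By transitivity, the class contains every solution. ∎

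### C. Blocks with Three or More Multipliers

We first find a suitable pair $e,f$. We use the Sylvester–Gallai theorem [20]: a finite set of points in real projective space, not all collinear, determines a line containing exactly two of them.

**Proposition 3.4.** A reduced connected matrix of rank at least three has a two-element flat $\{e,f\}$ such that $A/e$ and $A/f$ are connected.

*Proof of Proposition 3.4.* Call $q$ a *hinge* if $A/q$ is disconnected. If there is no hinge, the Sylvester–Gallai theorem gives the pair.

At a hinge $q$, the other columns split into two nonempty *sides* $E_1,E_2$ with

$$\langle E_1\cup q\rangle\cap\langle E_2\cup q\rangle=\langle q\rangle.\tag{7}$$

We claim that every side contains a column that is not a hinge. It suffices to treat a side $E_1$ that is minimal under inclusion among all sides at all hinges.

The set $E_2\cup q$ is connected. Otherwise, by (7), a part of it not containing $q$ would split off from $A$. Suppose that $e\in E_1$ is a hinge. Since $A$ is reduced, $A_e\notin\langle E_2\cup q\rangle$. So $E_2\cup q$ stays connected in $A/e$ and lies in one side at $e$. The other side is contained in $E_1\setminus e$, contradicting minimality.

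Now take any hinge, and choose columns $e\in E_1$ and $f\in E_2$ that are not hinges. A third column in $\langle e,f\rangle$ would lie, say, in $E_1\cup q$. This would give $A_f\in\langle E_1\cup q\rangle$, which is impossible by (7). ∎

**Proposition 3.5.** A reduced connected matrix of rank at least three has $N\ge3$. It has $N\le4$ exactly when it is one of the matrices (5).

*Proof of Proposition 3.5.* Any two columns of a connected matrix lie in a common circuit. A circuit $Z$ through the pair of Proposition 3.4 has at least four columns. For any column $g\notin Z$, the facts following (3) give

$$N(A)=N(A\setminus g)+N(A/g)\ge|Z|-1+N(A/g).$$

So $N\ge3$. If $N\le4$, then either $A$ is a circuit with four or five columns, or $|Z|=4$ and $N(A/g)=1$ for every $g\notin Z$.

In the latter case each such $g$ lies in $\langle Z\rangle$, since otherwise $Z$ remains a circuit of $A/g$. Each additional column then raises $N$, so there is only one. Since $A/g$ has just two directions, $A_g$ lies on the intersection of the planes spanned by two complementary pairs of $Z$. This gives the middle matrix of (5). The three matrices have $N=3,4,4$. ∎

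Write $\mathrm{Alt}(N)$ for the group of even permutations of the solutions.

**Theorem 3.6.** Let $A$ be a connected real matrix of rank at least three with no zero column, and let the weights be any positive numbers. Then $G(A)$ contains $\mathrm{Alt}(N(A))$.

*Proof of Theorem 3.6.* We use two elementary facts about permutations.

- (P1) If the supports of $g$ and $h$ meet in exactly one point $x$, then $ghg^{-1}h^{-1}$ is a 3-cycle on $x,gx,hx$.
- (P2) A transitive group generated by 3-cycles is the alternating group.

Call a loop *pure* if it fixes all solutions of $A/F$ for every nonempty flat $F$. We prove the stronger statement that pure loops produce all even permutations. The proof is by induction on the rank $r$. Assume that $A$ is reduced, and take $e,f$ from Proposition 3.4.

*Step 1: loops that move only one cluster.* Call a loop an *$e$-loop* if it fixes all solutions of $A/F$ for every flat $F\ne\emptyset,\{e\}$.

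Take a pure loop for $A/e$, lift it to a loop $c$ in $\mathbb C^r$, and perturb it into general position. Consider the loop $A_e+\epsilon c$. Every point of $X$ over the real vector $A_e$ has a support containing $e$. By Proposition 3.2, the new loop acts on $S_e$ as the given loop acts on the solutions of $A/e$. It fixes all other solutions of $A$.

The new loop is also an $e$-loop. If $F$ properly contains $\{e\}$, the loop reduces modulo $\langle F\rangle$ to $\epsilon c$, which acts trivially. If $F$ is nonempty and omits $e$, apply Proposition 3.2 to $A/F$ at the image of $A_e$. Each cluster corresponds to a contraction $A/F'$ with $F'\supseteq F\cup e$, on which $c$ acts trivially.

For $r\ge4$, induction now shows that $e$-loops produce every even permutation of $S_e$ while fixing the other solutions. Here $|S_e|\ge3$.

For $r=3$, every loop for $A/e$ is pure, since contractions of rank at most one have a single solution. So $e$-loops produce a group that is transitive on $S_e$ and fixes the other solutions. Here $|S_e|\ge2$, because $A/e$ is connected.

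The same statements hold for $f$.

*Step 2: in rank three, the two clusters can be made to share exactly one solution.* Since $\{e,f\}$ is a flat, we can normalize the columns to

$$A_e=(1,0,0)^T,\quad A_f=(0,1,0)^T,\quad A_k=(\alpha_k,\beta_k,1)^T\quad(k\in J).$$

An *$\alpha$-set* is a nonempty set of the form $\{k\in J:\alpha_k>\theta\}$. Define $\beta$-sets and $(-\beta)$-sets in the same way.

It is impossible that one proper $\alpha$-set $I$ is a $\beta$-set while a proper $\alpha$-set $I'$ is a $(-\beta)$-set. Indeed, $I$ and $I'$ are nested, so there are $i\in I\cap I'$ and $j\notin I\cup I'$. These would satisfy both $\beta_i>\beta_j$ and $\beta_i<\beta_j$. Changing the signs of the second row and of column $f$ replaces $\beta$ by $-\beta$. We may therefore assume that $J$ is the only set that is both an $\alpha$-set and a $\beta$-set.

Fix a small $\eta>0$, and then a small $\epsilon>0$. Put

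$$b^e=A_e+\epsilon(0,1,\eta)^T,\qquad b^f=A_f+\epsilon(1,0,\eta)^T,$$

where the two real direction vectors are perturbed slightly into general position. For every $k\in J$, both points are positive combinations of $A_e,A_f,A_k$. The same holds on the segment between them.

Consider a chamber in which $\lambda_1,\lambda_2>0$ and the set $I=\{k\in J:\ell_k>0\}$ is nonempty. By Proposition 2.2(b), it contains exactly one solution at every point of the segment. Label this solution by $I$. These solutions are nondegenerate along the whole segment. So continuation along a nearby path in $\Omega$ preserves their labels.

The contraction $A/e$ has the forms $\lambda_2$ and $\lambda_3+\beta_k\lambda_2$. By the same argument, it has a solution in each chamber where $\lambda_2>0$ and at least one other form is positive. These chambers correspond to the $\beta$-sets. Their number is the number of distinct $\beta_k$, which equals $N(A/e)$, so they account for all solutions.

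By (6), the members of $S_e$ have $\lambda_1$ close to $w_e$, while $\epsilon(\lambda_2,\lambda_3)$ is close to a solution of $A/e$. Hence $S_e$ consists of the solutions labeled by $\beta$-sets. Likewise, $S_f$ consists of those labeled by $\alpha$-sets. After transport along the path, they share only the solution $x$ labeled by $J$.

Apply (P1) to an $e$-loop and an $f$-loop from Step 1. For all $x'\in S_e\setminus x$ and $x''\in S_f\setminus x$, we obtain a 3-cycle on $x,x',x''$.

*Step 3: all even permutations occur.* Call two solutions equivalent if they lie in the same orbit of the group generated by the 3-cycles of $G(A)$. This relation is preserved by $G(A)$. Each of $S_e,S_f$ lies within a class, by Step 2 if $r=3$ and by Step 1 if $r\ge4$. Proposition 3.3 shows that there is only one class. By (P2), $G(A)\supseteq\mathrm{Alt}(N)$.

*Step 4: pure loops suffice.* Pure loops produce a normal subgroup of $G(A)$, and $\mathrm{Alt}(N)$ is transitive on three-element sets. It is therefore enough to find one pure loop that gives a 3-cycle.

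The commutator of an $e$-loop with a loop that acts trivially on $A/e$ is pure. Every $f$-loop acts trivially on $A/e$. So for $r=3$, Step 2 already provides the required loop.

Let $r\ge4$ and $N\ge5$. Take an $e$-loop and an $f$-loop that give 3-cycles. By Step 3, the first can be conjugated so that the two supports meet in one point. It remains an $e$-loop, and (P1) applies.

By Proposition 3.5, the only remaining case is the circuit with five columns, where $r=N=4$. Choose a two-element flat $F$ that omits $e$, and a general real $b^0\in\langle F\rangle$. The contraction $A/F$ has two solutions, which some loop $c$ exchanges.

Exactly one point of $X$ over $b^0$ has support $F$. All other supports properly contain $F$, so their contractions have rank at most one. By Proposition 3.2, the loop $b^0+\epsilon c$ gives a transposition. It acts trivially on $A/e$, because the flats that occur there contain $F\cup e$. Conjugate the 3-cycle of an $e$-loop so that it meets this transposition in one point, and apply (P1). This completes the induction. ∎

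**Remark 3.1.** Suppose that $\{y\ge0:Ay=b\}$ is bounded and contains a positive point. With equal weights, the positive solution of (2) is its analytic center [9]. Theorem 3.6 thus shows that, for every connected real $A$ of rank at least three, the analytic center as a function of $b$ has an alternating or symmetric Galois group. The theorem does not decide between these two groups, and the classification does not depend on which one occurs.

### D. From the Groups to Closed Forms

*Proof of Theorem 2.3.* By Proposition 3.1, Proposition 3.5 and Theorem 3.6, condition (c) says exactly that every block has a solvable group.

*(c) implies (b).* For each efficient face, compute a finite list of candidates, block by block. Blocks of the first and third kinds have $N\le4$. Their coordinates are roots of the polynomials in Proposition 2.2(d), which can be solved by radicals. For a block of the second kind, (4) can be solved by radicals. The formulas fail at no more than finitely many values of $b_2/b_1$, whose solutions are stored as constants.

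By Proposition 2.1, the optimum is among the candidates. It is the unique real feasible candidate $s$ that satisfies

$$\sum_k\frac{w_k(q_k-s_k)}{v_k+s_k}\le0$$

for every vertex $q$ of $Q$.

*(b) implies (a).* List the formulas computed along the branches of the algorithm.

*(a) implies (c).* This step uses a classical argument of Liouville type; compare [21]. Fix an efficient face, one of its blocks with group $G$, and an open set of vectors $v$ given by Proposition 2.1.

By induction on the length of a formula, all its evaluations are described by countably many sequences of analytic functions, each sequence defined on a ball. Indeed, the set where an analytic function is nonzero is covered by countably many balls on which its reciprocal and all branches of its logarithm are analytic. The output of one such sequence agrees with the optimum on a set of positive measure, and hence on its whole ball.

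The optimum therefore lies in a tower of function fields

$$\mathbb C(v)=L_0\subset L_1\subset\dots\subset L_h,\tag{8}$$

where each step adjoins an exponential or a logarithm $t$. Every $L_j$ is closed under partial differentiation. The right-hand side of the block is a surjective affine function of $v$, so the Galois group of the block over $L_0$ is $G$.

Consider one step. If $t$ is transcendental over $L_j$, the group does not change. Suppose that $t$ is algebraic of degree $m$.

- If $t=\log u$, all derivatives of $mt-\operatorname{Tr}t$ vanish. Hence $t\in L_j$.
- If $t=\exp u$, all derivatives of $t^m/\operatorname{Norm}t$ vanish. Hence $t^m\in L_j$.

So each step replaces the group by a normal subgroup with cyclic quotient. The group over $L_h$ consequently contains the last term $G^{(\infty)}$ of the derived series of $G$. One solution lies in $L_h$, so $G^{(\infty)}$ fixes it. Since $G^{(\infty)}$ is normal in the transitive group $G$, it fixes every solution. Thus $G$ is solvable. ∎

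## IV. EXAMPLES AND COMPLEXITY ANALYSIS

In all examples the powers are nonnegative.

**Example 1.** Take a sum constraint and bounds on disjoint groups, as in [1]. The equations of any face can be rewritten as sums over disjoint sets of channels. Every block therefore has rank one and $N=1$. This explains why arithmetic alone suffices in [1], although several water levels occur.

**Example 2.** Let three groups each have one private channel, and let each pair of groups share one channel:

$$s_1+s_4+s_5\le P_1,\qquad s_2+s_4+s_6\le P_2,\qquad s_3+s_5+s_6\le P_3.$$

For positive budgets, the face on which all three constraints are tight is efficient and contains a positive point. Its matrix is connected and has rank three. By (3),

$$N=|-17+15-6+1|=7.$$

There is no closed form, for any positive budgets and weights.

**Example 3.** Consider a cognitive radio with one primary user:

$$\sum_ks_k\le P,\qquad\sum_kg_ks_k\le I,\qquad 0<\min_kg_k<I/P<\max_kg_k.\tag{9}$$

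All blocks have rank at most two. If the $g_k$ take at most five distinct values, then $N\le4$ for every block, and a closed form exists.

For $K\ge6$, any fixed weights, and $g$ outside a proper algebraic set, there is no closed form. To see this, regard $g$ and $t=b_2/b_1$ as variables. At $t=\infty$, equation (4) becomes $\sum_kw_k/(x-g_k)=0$. This is the level equation of a circuit with $\sum_kA_k=0$ and $y_k=x-g_k$. By Theorem 3.6, the group of (4) over $\mathbb C(g,t)$ contains $\mathrm{Alt}(K-1)$.

For general fixed $g$, the group of $R$ equals the group over $\overline{\mathbb C(g)}(t)$. The latter is a transitive normal subgroup of the group just found, so it also contains $\mathrm{Alt}(K-1)$.

**Example 4.** The exceptional set in Example 3 matters. In (9), take $w_k=1$ and

$$g_k=g_0+c_k,\qquad c_k=\cot\frac{(2k-1)\pi}{2K},\qquad g_0>c_1.$$

When both constraints are tight, a row operation gives the columns $(1,c_k)^T$, with

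$$b_1=P+\sum_kv_k,\qquad b_2=I-g_0P+\sum_kc_kv_k.$$

The $c_k$ are the roots of $(x+i)^K+(x-i)^K$. Substitution in (4) gives $R(\cot\phi)=\tan((K-1)\phi)$, which is a power map for $K\ge3$. Positivity of $y$ selects the branch $|\phi|<\pi/(2K)$. Hence, whenever both constraints are tight and all channels receive power,

$$s_k=\frac{b_1-\kappa b_2}{K(1-\kappa c_k)}-\frac1{a_k},\qquad
\kappa=\tan\Big(\frac{1}{K-1}\arctan\frac{b_2}{b_1}\Big).\tag{10}$$

Here $N=K-1$ is arbitrarily large, but the group is cyclic. So Theorem 3.6 cannot be extended to rank two.

For $K=6$, all blocks of the other faces have $N\le4$. The whole problem then has a closed form, although it involves an irreducible equation of degree five.

### A. Complexity Analysis

When radicals do not suffice, one may allow polynomial equations in one unknown as additional operations. The next proposition bounds the degree that is needed.

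**Proposition 4.1.** Let $N^*$ be the largest value of $N$ among the blocks of the efficient faces. The optimum can be computed by finitely many arithmetic operations, comparisons and solutions of polynomial equations of degree at most $N^*$.

If some block of rank at least three has $N\ge5$, then (1) has no closed form even when roots of all polynomials of degree less than $N$ are allowed.

*Proof of Proposition 4.1.* For the first claim, use Proposition 2.2(d) and test the candidates as in Section III-D.

For the second claim, roots of polynomials with analytic coefficients are locally analytic outside a set of measure zero. We therefore obtain a tower (8), now with additional algebraic steps of degree less than $N$. Such a step replaces the Galois group by a subgroup of index less than $N$. For $N\ge5$, the group $\mathrm{Alt}(N)$ has no proper subgroup of index less than $N$ and no nontrivial cyclic quotient. It survives every step, so no solution lies in the last field. ∎

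For instance, take a sum constraint and $m-1$ interference constraints, where $m\ge3$ and $K\ge m+2$. Suppose that all $m\times m$ minors of their matrix are nonzero, and that all $m$ constraints are tight at some positive allocation. By (3), this face has

$$N=\binom{K-1}{m-1}.$$

With $64$ channels and four primary users, every exact method of the above kind must solve an equation of degree at least $595{,}665$, whatever the positive weights are.

These results concern exact solutions. They do not limit numerical approximation. The algorithm in Theorem 2.3(b) enumerates faces, and no polynomial running time is claimed for it.

## V. CONCLUSION

We have characterized the linear power constraints under which weighted water-filling has a closed form as a function of the channel gains. The answer depends on the blocks of the efficient faces. A block with one multiplier gives ordinary water-filling. A block with two multipliers is solvable exactly when its level map is composed of power maps, Zolotarev fractions and maps of degree at most four. With three or more multipliers, every even permutation of the solutions occurs, and only three small configurations are solvable. Outside these three, no special choice of real coefficients or positive weights produces a formula for such a block.

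**TABLE I. LIST OF VARIABLES**

| Variable | Meaning |
|---|---|
| $a_k,\ w_k,\ s_k$ | gain, weight and power of channel $k$ |
| $v_k,\ y_k$ | $1/a_k$ and $v_k+s_k$ |
| $Q$ | polytope of feasible powers |
| $A,\ r$ | matrix of a face or block, and its rank |
| $\lambda,\ \ell_k$ | multipliers, and the form $\lambda^TA_k$ |
| $A/F$ | contraction by the flat $F$ |
| $X,\ \Omega$ | closure of the solution vectors, and regular right-hand sides |
| $N(A),\ G(A)$ | number of solutions, and their Galois group |
| $S_e$ | cluster of the unit vector $u_e$ |
| $R$ | level map of a block of rank two |
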